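# A Short Proof of Bilevel Integer Complementary Slackness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the complementary slackness theorem of Zhang and Özaltın for bilevel linear programs whose lower-level variables are nonnegative integers. The original proof combines the single-level integer complementary slackness theorem with two exchange arguments. Ours uses only the definition of optimality and one observation: decreasing a solution and its slack vector, while keeping both nonnegative, creates no new feasible move. All the identities in the theorem then become instances of one formula. We assume only that an optimal response exists at the given right-hand side. The argument also covers pessimistic followers and nonnegative mixed-integer lower-level variables.

**Keywords:** Bilevel Programming; Integer Programming; Complementary Slackness; Value Functions

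## 1 Introduction

In a bilevel program [3], a *leader* commits to a decision and a *follower* responds by solving an optimization problem of its own. When the leader influences the follower only through the right-hand side of the constraints, the response can be summarized by two value functions. One gives the follower's optimal value, and the other gives the worth of the response to the leader. Every evaluation of these functions is expensive if the follower's variables are integer, so it is useful to know what one optimal response reveals about other right-hand sides.

We consider the answer given by Zhang and Özaltın [10, Proposition 4], the *bilevel integer complementary slackness* theorem. It is the principal theoretical result of their paper, and it underlies their algorithms for constructing value functions when the follower has general integer variables. We prove it in full, directly from the definitions.

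For single-level integer programs, complementary slackness is classical; see Nemhauser and Wolsey [5]. Trapp et al. [9] and Brown et al. [2] used it in their studies of value functions and their level sets. The single-level value function is monotone and superadditive, but the leader's value function need not have either property. Zhang and Özaltın [10] first applied the single-level theorem to the follower. They then treated the leader in three steps, two of which are separate exchange arguments by contradiction. Fallah et al. [4] credit the result to the later article [11] by the same authors. We have not examined the text of that article, and our comparisons refer to [10], which contains the only proof of the bilevel theorem that we have seen.

The idea behind our proof comes from the algebraic theory of integer programming. For equality-constrained integer programs with a fixed matrix and a cost vector giving unique optima, the optimal solutions over all right-hand sides form an *order ideal*: every nonnegative integer vector below an optimal solution is optimal for its own right-hand side. See Thomas [7], [8, Section 3] and Sturmfels [6, Lemma 2.1]. Thomas [8, Lemma 3.4] also expresses optimality through the moves available from a solution, as we do. The view of the follower's response as a lexicographic optimum is likewise known; see, for example, Bolusani and Ralphs [1]. We claim none of these ideas as new.

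Our contribution is to apply the order-ideal argument to a bilevel response *together with its slack vector*, with ties allowed. This simplifies the proof in [10] in two ways. Both objectives are tested on the same move, so the single-level theorem is no longer needed and instead follows as a special case. In addition, the two exchange arguments become one, used once with zero slack and once with the original slack. No cited result enters the proof.

Section 2 sets up the model. Section 3 proves the theorem and records its consequences, and Section 4 concludes.

## 2 Model formulation

Let $A\in\mathbb{Z}^{m\times n}$ be the follower's constraint matrix. Let $t,d\in\mathbb{R}^n$ be the coefficients of the follower's variables in the follower's and the leader's objectives, respectively. A decision of the leader determines a right-hand side $\beta\in\mathbb{Z}^m$, and hence the feasible set

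$$S(\beta)=\{y\in\mathbb{Z}^n_+ \mid Ay\le\beta\}.$$

Inequalities between vectors are componentwise. Following [10], the value functions of the follower and of the leader are

$$\psi(\beta)=\sup\{t^Ty \mid y\in S(\beta)\},\qquad \phi(\beta)=\sup\{d^Ty \mid t^Ty\ge\psi(\beta),\ y\in S(\beta)\},$$

where $\sup\emptyset=-\infty$. Let $opt(\beta)$ be the set of optimal solutions of the problem defining $\phi(\beta)$. This is the *optimistic* model, in which the follower breaks ties in the leader's favor. We write suprema because we do not assume boundedness. They are attained at every right-hand side that appears in our results.

A point $y\in S(\beta)$ belongs to $opt(\beta)$ if and only if every *move* $w$ with $y+w\in S(\beta)$ satisfies

$$t^Tw\le 0,\quad\text{and}\quad d^Tw\le 0\ \text{ whenever }\ t^Tw=0. \tag{1}$$

This only restates the definition. The first condition says that $y$ is optimal for the follower, and the second says that no other optimum of the follower is better for the leader. Note that (1) involves neither $y$ nor $\beta$.

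## 3 The value functions of bilevel integer programs

We first prove the theorem, and then derive some related properties from it.

### 3.1 Bilevel integer complementary slackness

The identities (3) below are the full statement of [10, Proposition 4]. Formula (2) contains all of them.

**Proposition 1** (*Bilevel integer complementary slackness*)**.** *Let $\hat y\in opt(\beta)$, and let $y\in\mathbb{Z}^n_+$ satisfy $y\le\hat y$. For every $s\in\mathbb{Z}^m_+$ with $s\le\beta-A\hat y$,*

$$y\in opt(Ay+s),\quad\text{and hence}\quad \phi(Ay+s)=d^Ty. \tag{2}$$

*In particular,*

$$\phi(Ay)=d^Ty\quad\text{and}\quad \phi(Ay)+\phi(\beta-Ay)=\phi(Ay)+\phi(A(\hat y-y))=\phi(\beta). \tag{3}$$

*Proof.* We have $y\in S(Ay+s)$ because $s\ge\mathbf 0$. If $y+w\in S(Ay+s)$, then $w$ is integral and

$$\hat y+w\ \ge\ y+w\ \ge\ \mathbf 0,\qquad Aw\ \le\ s\ \le\ \beta-A\hat y,$$

so $\hat y+w\in S(\beta)$. Since $\hat y\in opt(\beta)$, the move $w$ satisfies (1). This proves (2).

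Applying (2) to the pairs $(y,\mathbf 0)$, $(\hat y-y,\mathbf 0)$ and $(\hat y-y,\ \beta-A\hat y)$ gives

$$\phi(Ay)=d^Ty,\qquad \phi(A(\hat y-y))=\phi(\beta-Ay)=d^T(\hat y-y).$$

As $\phi(\beta)=d^T\hat y$, (3) follows. □

### 3.2 Further properties of the value functions

The next result contains Lemmas 3 and 4 of [10], each of which has a separate proof there.

**Corollary 1.** *Let $\hat y\in opt(\beta)$ and $\beta'\in\mathbb{Z}^m$.*

(i) *If $\mathbf 0\le\beta'\le\beta-A\hat y$, then $\psi(\beta')=\phi(\beta')=0$.*

(ii) *If $A\hat y\le\beta'\le\beta$, then $\psi(\beta')=\psi(\beta)$ and $\phi(\beta')=\phi(\beta)$.*

*Proof.* For (i), take $(y,s)=(\mathbf 0,\beta')$ in (2) to get $\mathbf 0\in opt(\beta')$. For (ii), take $(y,s)=(\hat y,\beta'-A\hat y)$ to get $\hat y\in opt(\beta')$. □

**Remark 1** (*Single-level programs*)**.** If $d=t$, then $opt(\beta)$ is the follower's optimal set, and $\phi(\beta)=\psi(\beta)$ whenever this set is nonempty. Thus (3) becomes the classical integer complementary slackness theorem, which the proof in [10] takes as an input.

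**Remark 2** (*Pessimistic followers*)**.** Suppose that the follower breaks ties against the leader, so that $\phi$ and $opt$ are defined by minimizing $d^Ty$ over the follower's optimal set. Proposition 1 still holds: apply it with $-d$ in place of $d$ and change signs.

**Remark 3** (*Mixed-integer followers*)**.** Integrality is used only to ensure that $\hat y+w$ and $\hat y-y$ are integral. The statement and its proof therefore remain valid when $\mathbb{Z}^n_+$ is replaced by $\mathbb{Z}^p_+\times\mathbb{R}^{n-p}_+$ and $A$, $\beta$ and $s$ are real, with "integral" referring to the first $p$ coordinates.

**Remark 4** (*Binary followers*)**.** Upper bounds on the variables are covered when they are written as rows of $Ay\le\beta$, so that they vary with the right-hand side. They cannot in general be held fixed. For example, restrict the variables to $\{0,1\}^2$ and take $A=(1\ \ 1)$, $t=d=(2,1)^T$ and $\beta=2$. Then $\hat y=(1,1)^T$ is optimal, but $y=(0,1)^T$ gives $\phi(Ay)=2\ne 1=d^Ty$. The theorem in [10] is also stated only for the domain $\mathbb{Z}^n_+$.

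## 4 Conclusions

Bilevel integer complementary slackness rests on two facts. Whether a move improves a response depends only on the move, and a smaller solution with a smaller slack has no additional feasible moves. Together they give formula (2), from which the bilevel theorem, the single-level theorem and Corollary 1 follow by substitution. The argument makes no use of monotonicity or superadditivity of a value function, which explains why the theorem holds for the leader even though these properties can fail.

## References

[1] S. Bolusani and T. K. Ralphs. A framework for generalized Benders' decomposition and its application to multilevel optimization. arXiv:2104.06496, 2021.

[2] S. Brown, W. Zhang, T. Ajayi, and A. J. Schaefer. A Gilmore-Gomory construction of integer programming value functions. arXiv:2006.10223, 2020.

[3] B. Colson, P. Marcotte, and G. Savard. An overview of bilevel optimization. *Ann. Oper. Res.*, 153(1):235–256, 2007.

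[4] S. Fallah, T. K. Ralphs, and N. L. Boland. On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. arXiv:2303.00785, 2023.

[5] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley-Interscience, New York, 1988.

[6] B. Sturmfels. Algebraic recipes for integer programming. arXiv:math/0310194, 2003.

[7] R. R. Thomas. A geometric Buchberger algorithm for integer programming. *Math. Oper. Res.*, 20(4):864–884, 1995.

[8] R. R. Thomas. An algebraic perspective of group relaxations. arXiv:math/0110034, 2001.

[9] A. C. Trapp, O. A. Prokopyev, and A. J. Schaefer. On a level-set characterization of the value function of an integer program and its application to stochastic programming. *Oper. Res.*, 61(2):498–511, 2013.

[10] J. Zhang and O. Y. Özaltın. A branch-and-cut algorithm for discrete bilevel linear programs. Preprint, *Optimization Online*, 2017.

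[11] J. Zhang and O. Y. Özaltın. Bilevel integer programs with stochastic right-hand sides. *INFORMS J. Comput.*, 33(4):1644–1660, 2021.
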